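\documentclass[12pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\PI}{\operatorname{PI}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\dTV}{\delta_{TV}}
\newcommand{\dK}{\delta_{K}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title[Berry--Esseen theorem for Wasserstein projection]{Berry--Esseen theorem for Wasserstein projection\\[0.5em] convex order and optimal matching in every dimension}
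\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove finite-sample normal approximations, with universal constants, for the Wasserstein projection in the convex order. The sampled law $\mu$ is assumed to satisfy a Poincar\'e inequality, and the vertex $\nu$ of the cone is any fixed law with a finite mean. The statistic is standardized by its own mean and variance. For the quadratic cost, if $\mu$ is absolutely continuous and not dominated by $\nu\in P_2(\R^d)$, the error in total variation has the optimal order $n^{-1/2}$ in every dimension. The bound also applies when the variance degenerates or the dimension grows with $n$. The proof does not use uniqueness or stability of dual potentials. Combined with an exchange property of optimal assignments, the same method gives the optimal order $n^{-1/2}$ in Kolmogorov distance for the quadratic transport cost between two samples of equal size from distinct compactly supported log-concave densities, again in every dimension.
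\end{abstract}
\maketitle

\section{Introduction and main results}

A law $\eta$ on $\R^d$ is dominated by $\nu$ in the convex order if no convex function has a larger integral under $\eta$ than under $\nu$. Write $P_{\le\nu}$ for the cone of such laws, and $T_c$ for the optimal transport cost associated with $c(x,y)$. The backward Wasserstein projection cost
\[
T_c(\mu,P_{\le\nu})=\inf_{\eta\in P_{\le\nu}}T_c(\mu,\eta)
\]
measures how far $\mu$ is from being dominated by the vertex $\nu$. It was introduced for sampling measures in convex order \cite{ACJ}, and it equals the weak transport cost of barycentric type \cite{GRST,GJ}. Its duality theory is developed in \cite{KR}. Its empirical version is the test statistic of \cite{KKRW}.

Ruan \cite{Ruan} recently studied the fluctuations of this statistic about its mean and gave central limit theorems. He follows the route opened by del Barrio and Loubes \cite{dBL} for optimal transport; see \cite{survey} for a review. One shows that the optimal dual potential is unique and stable, and then replaces the cost by the sample average of that potential. This gives no rate by itself. Its error is governed by the convergence of the empirical potentials, for which the available rates deteriorate with the dimension. It gives no nondegenerate limit when the potential is constant, as happens for ordered marginals, and it does not apply when $d$ grows with the sample size. For the quadratic matching cost on the flat torus, the degenerate case has recently been treated by other methods \cite{FM,Feng}.

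This article shows that the accuracy of the normal approximation does not suffer from the curse of dimensionality. Let $\mu$ satisfy a Poincar\'e inequality with constant $\lambda$, let $\mu_n$ be its empirical measure, and let $\nu$ be any law with a finite mean. For the quadratic cost put
\[
T_n=T_2(\mu_n,P_{\le\nu}),\qquad \sigma_n^2=n\Var(T_n),\qquad \theta_n=\frac{2\lambda+2\sqrt{\lambda ET_n}}{\sigma_n}.
\]
Our first main result (Theorem \ref{thm:proj}) states that, whenever $\sigma_n>0$,
\begin{equation}\label{eq:intro}
d_{TV}\Big(\frac{\sqrt n\,(T_n-ET_n)}{\sigma_n},\ \N(0,1)\Big)\le \frac{C\,\theta_n\log(e\theta_n)}{\sqrt n}.
\end{equation}
The constant $C$ is universal. If $\mu$ is absolutely continuous and not dominated by $\nu\in P_2(\R^d)$, then $\theta_n$ stays bounded and the rate is $n^{-1/2}$ (Corollary \ref{cor:alt}). For a standard Gaussian $\mu$ and $d\ge8\log n$, the error is at most $C/\sqrt n$ uniformly over the dimension and over all $\nu$ with $\int|y|d\nu\le\sqrt d$ (Corollary \ref{cor:gauss}). If $\mu$ has bounded support, there is a version without the logarithm. For fixed marginals it gives asymptotic normality as soon as $\Var(nT_n)\to\infty$, whether or not they are ordered.

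Optimal transport is the projection for the trivial order, whose cone is a single point. In that case we can also sample the vertex. Our second main result (Theorem \ref{thm:match}) concerns $T_c(\mu_n,\nu_n)$ for two independent samples of the same size from log-concave laws, and a Lipschitz semiconcave cost. With an analogous ratio $\theta_n$, the distance to the normal law is at most
\[
C\theta_n^3/\sqrt n\ \text{ in Kolmogorov distance},\qquad C\theta_n(\log n)/\sqrt n\ \text{ in total variation}.
\]
In particular, for distinct compactly supported log-concave densities and equal sample sizes, the standardized quadratic cost studied in \cite{dBL} satisfies the classical Berry--Esseen rate in every dimension (Corollary \ref{cor:match}). We are not aware of an earlier bound of this order, in arbitrary dimension, for an unregularized transport cost between continuous marginals.

The proofs treat the cost as a function of the sample points. For the convex order, $nT_n$ is the squared distance to a convex set that appears in \cite{ACJ,BGMN}, so its Hessian is bounded. For Gaussian samples one could then invoke Chatterjee's second order Poincar\'e inequality \cite{Cha,NPR}, as Goldstein, Nourdin and Peccati \cite{GNP} did for projections onto convex cones. This is the closest precedent for our approach. Theorem \ref{thm:smooth} is an inequality of that type for symmetric statistics. It needs only a spectral gap and is, up to a logarithm, linear in $1/\sigma_n$. It combines the Doob martingale with the construction of Stein kernels by Courtade, Fathi and Pananjady \cite{CFP}.

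The matching cost has concave kinks, so its Hessian has no lower bound. What replaces that bound is the exchange axiom of valuated matroids \cite{DW,Mur}, which makes the interaction between two sample points a positive kernel (Lemma \ref{lm:exchange}). The passage from exchange to positivity is the tree-metric argument also used by Br\"and\'en and Huh \cite{BH}. We show that this positivity controls the Hessian on average (Lemma \ref{lm:avg}), and that such control suffices for normal approximation (Theorem \ref{thm:semi}).

Section \ref{sec:sharp} shows that the rates are sharp, and that the dependence on $\lambda$ cannot be dropped. As in \cite{dBL,Ruan}, the statistics are centered at their expectations. We obtain no bound for the fluctuations caused by sampling the vertex of the convex order cone, nor for optimal transport with unequal sample sizes.

\section{Notations and preliminaries}

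$P_p(\R^d)$ is the set of laws with finite $p$-th moment, and $m_\nu=\int y\,d\nu$. The cone $P_{\le\nu}$ is taken inside $P_1(\R^d)$. Throughout, $n\ge2$, the letter $C$ denotes universal constants, and $G$ is a standard normal variable. The $L^q$ norm is $\|\cdot\|_q$, and $\|\cdot\|=\|\cdot\|_2$. A function $f$ is \emph{$L$-semiconcave} if $f-\frac L2|\cdot|^2$ is concave.

For a non-constant $F\in L^2$, we write $\dTV(F)$ and $\dK(F)$ for the total variation and Kolmogorov distances between $(F-EF)/\sqrt{\Var F}$ and $G$. Both are lower semicontinuous under $L^2$ convergence to a non-constant limit.

\begin{definition}
For a law $\rho$ on $\R^k$, let $\mathcal H$ be the class of $C^1$ functions with $f,|\nabla f|\in L^2(\rho)$. We say that $\rho$ satisfies $\PI(\lambda)$, where $\lambda>0$, if
\[
\Var_\rho(f)\le\lambda\int|\nabla f|^2d\rho,\qquad\forall f\in\mathcal H.
\]
\end{definition}

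Such a law has moments of all orders. Products of laws satisfying $\PI(\lambda)$ satisfy $\PI(\lambda)$, and $\rho*\N(0,\epsilon^2\Id)$ satisfies $\PI(\lambda+\epsilon^2)$; see \cite[Chapter 4]{BGL}. Every log-concave law satisfies a Poincar\'e inequality \cite{Bob}. If $f$ is $C^1$, if $f,\nabla f$ have polynomial growth, and if $q\ge2$ is a power of two, then
\begin{equation}\label{eq:Lq}
\Big\|f-\int fd\rho\Big\|_q\le q\sqrt\lambda\,\|\nabla f\|_q .
\end{equation}
Indeed, for centered $f$ and $q\ge4$, applying $\PI(\lambda)$ to $|f|^{q/2}$ gives $\|f\|_q^2\le\|f\|_{q/2}^2+\frac14\lambda q^2\|\nabla f\|_q^2$, and this can be iterated.

Part (i) of the next lemma is the argument of \cite{CFP}. Part (ii) is a weighted estimate of Agmon type.

\begin{lemma}[\textbf{Stein field}]\label{lm:stein}
Let $\rho$ satisfy $\PI(\lambda)$, and let $\mathcal G$ be the closure of $\{\nabla f:f\in\mathcal H\}$ in $L^2(\rho;\R^k)$.

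(i) For $g\in L^2(\rho)$ there is a unique $Sg\in\mathcal G$ such that
\[
\Cov_\rho(g,f)=\int Sg\cdot\nabla f\,d\rho,\qquad\forall f\in\mathcal H.
\]
The map $S$ is linear and $\|Sg\|^2\le\lambda\Var_\rho(g)$.

(ii) If $g$ is centered and $r>0$ is a $C^1$ function with $|\nabla r|\le r/(4\sqrt\lambda)$, then $\|r\,Sg\|\le4\sqrt\lambda\,\|rg\|$.
\end{lemma}

\begin{proof}
\textbf{1}. By $\PI(\lambda)$, the functional $\nabla f\mapsto\Cov_\rho(g,f)$ is well defined and has norm at most $(\lambda\Var_\rho g)^{1/2}$. The Riesz representation theorem gives (i).

\textbf{2}. The function $r/(1+\epsilon r)$ satisfies the same hypothesis as $r$, so by monotone convergence we may assume that $r$ is bounded. Let $w=Sg$ and take $f_l\in\mathcal H$ with $\nabla f_l\to w$. Add constants so that $\int rf_l\,d\rho=0$. Then $\|rf_l\|\le\sqrt\lambda\|r\nabla f_l\|+\frac14\|rf_l\|$, that is, $\|rf_l\|\le\frac43\sqrt\lambda\|r\nabla f_l\|$. Testing (i) with $r^2f_l$,
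\[
\int r^2w\cdot\nabla f_l\,d\rho=\int r^2gf_l\,d\rho-2\int rf_l\,w\cdot\nabla r\,d\rho\le\|rf_l\|\Big(\|rg\|+\frac{\|rw\|}{2\sqrt\lambda}\Big).
\]
In the limit, $\|rw\|\le\frac43\sqrt\lambda\|rg\|+\frac23\|rw\|$.
\end{proof}

We consider two classes of costs, with constants $L,\Lambda>0$.

\begin{itemize}
\item[(\textbf{C1})] $c(x,y)=h(x-y)$, where $h$ is convex, $h\ge h(0)=0$, and $\nabla h$ is $L$-Lipschitz.
\item[(\textbf{C2})] $c$ is $L$-semiconcave on $\R^{2d}$ and $\Lambda$-Lipschitz in each of its two variables.
\end{itemize}

\begin{remark}\label{rmk:cost}
The quadratic cost satisfies (\textbf{C1}) with $L=2$. Suppose that $\mu,\nu$ are supported in a common ball of radius $R$, so that every $\eta\in P_{\le\nu}$ is too. For $p\ge2$, the function $|z|^p$ may then be replaced by $h(z)=\int_0^{|z|}p\min(t,2R)^{p-1}dt$ without changing the projection or transport costs. The new cost satisfies both conditions. For $p=2$ it satisfies (\textbf{C2}) with $L=4$ and $\Lambda=4R$.
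\end{remark}

\section{Regularity of the empirical costs}

For $x=(x_1,\dots,x_n)\in(\R^d)^n$ write $\mu_x=\frac1n\sum_i\delta_{x_i}$. The gradient in the $i$-th variable is $\nabla_i$.

\begin{lemma}\label{lm:convex}
Assume (\textbf{C1}) and $\nu\in P_1(\R^d)$. Let $F(x)=nT_c(\mu_x,P_{\le\nu})$ and $K_n=\{z:\mu_z\in P_{\le\nu}\}$. Then
\begin{equation}\label{eq:infconv}
F(x)=\min_{z\in K_n}\sum_{i}h(x_i-z_i)\le\sum_ih(x_i-m_\nu).
\end{equation}
The function $F$ is symmetric and convex, $\nabla F$ is $L$-Lipschitz, and $|\nabla F|^2\le2LF$. If $|x_i-m_\nu|\le R$ for all $i$, then $|\nabla_iF(x)|\le3LR$ for all $i$.
\end{lemma}

\begin{proof}
\textbf{1}. The set $K_n$ is defined by the constraints $\frac1n\sum_i\varphi(z_i)\le\int\varphi\,d\nu$, with $\varphi$ convex. It is therefore compact, convex and invariant under permutations. By Jensen's inequality it contains $(m_\nu,\dots,m_\nu)$.

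Clearly $F(x)$ is at most the minimum in \eqref{eq:infconv}. Conversely, write a coupling of $\mu_x$ and $\eta\in P_{\le\nu}$ as $\frac1n\sum_i\delta_{x_i}\otimes\eta_i$, and let $z_i$ be the mean of $\eta_i$. By Jensen's inequality, $z\in K_n$ and the coupling costs at least $\frac1n\sum_ih(x_i-z_i)$. This proves \eqref{eq:infconv}.

\textbf{2}. As a partial minimum of a jointly convex function, $F$ is convex. As a minimum of $L$-semiconcave functions, it is $L$-semiconcave. Hence it is differentiable with $L$-Lipschitz gradient. Moreover
\begin{equation}\label{eq:selfbound}
0\le F\big(x-\nabla F(x)/L\big)\le F(x)-|\nabla F(x)|^2/(2L).
\end{equation}

\textbf{3}. If all $|x_i-m_\nu|\le R$, then $F(x)\le nLR^2/2$, so $|\nabla_jF(x)|\le LR$ for some $j$. Comparing $\nabla F$ at $x$ and at the point with $x_i,x_j$ interchanged gives $|\nabla_iF(x)-\nabla_jF(x)|\le L|x_i-x_j|\le2LR$.
\end{proof}

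We turn to the matching cost. By Birkhoff's theorem it is a minimum over permutations,
\[
M(x,y)=nT_c(\mu_x,\mu_y)=\min_{\pi}\sum_ic(x_i,y_{\pi(i)}).
\]
Under (\textbf{C2}), $M$ is $L$-semiconcave and is $\Lambda$-Lipschitz in each of its $2n$ variables. It is symmetric in the $x_i$ and, separately, in the $y_i$.

\begin{lemma}[\textbf{Exchange property}]\label{lm:exchange}
Assume (\textbf{C2}). Fix $x_3,\dots,x_n$ and $y$, and let $\Phi(a,b)=M(a,b,x_3,\dots,x_n,y)$. For every finite signed measure $\zeta$ on $\R^d$ with total mass zero and finite first moment,
\[
\iint\Phi\,d\zeta\,d\zeta\ge0.
\]
\end{lemma}

\begin{proof}
\textbf{1}. We claim that for all $a,b,a',b'\in\R^d$,
\begin{equation}\label{eq:four}
\Phi(a,b)+\Phi(a',b')\ge\min\{\Phi(a,a')+\Phi(b,b'),\ \Phi(a,b')+\Phi(b,a')\}.
\end{equation}
Regard the four points as distinct vertices. Superpose an optimal matching for $(a,b)$ and one for $(a',b')$. These four vertices have degree one, and every other vertex meets one edge of each matching. The alternating path starting at $b$ always returns to the $x$-side along the second matching, so it ends at $a'$ or $b'$. Interchange the two matchings along this path. The result is a pair of matchings for $(a,a'),(b,b')$ or for $(a,b'),(b,a')$, with the same total cost. This proves \eqref{eq:four}.

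\textbf{2}. Let $\Psi(a,b)=\Phi(a,b)-\Phi(a,0)-\Phi(b,0)+\Phi(0,0)$. With $b'=0$, inequality \eqref{eq:four} reads
\[
\Psi(a,b)\ge\min\{\Psi(a,a'),\Psi(a',b)\}.
\]
Taking also $a'=0$ gives $\Psi\ge0$. For each $t>0$ the relation $\Psi(a,b)>t$ is thus symmetric and transitive. On any finite set its indicator matrix consists of disjoint diagonal blocks of ones, so it is positive semidefinite. Hence $\Psi=\int_0^\infty1_{\{\Psi>t\}}dt$ is a positive semidefinite kernel. Since $\Psi$ is Lipschitz, approximation by finitely supported measures gives $\iint\Phi\,d\zeta\,d\zeta=\iint\Psi\,d\zeta\,d\zeta\ge0$.
\end{proof}

The next definition isolates the property of $M$ that we shall use. The Hessian is assumed bounded only for convenience: the size of its negative part will never enter an estimate.

\begin{definition}
Let $\rho$ satisfy $\PI(\lambda)$, and let $F$ be a symmetric $C^2$ function on $(\R^k)^n$ with bounded Hessian. We say that $F$ satisfies (\textbf{Avg}) with constants $L,\kappa$ if $\nabla^2F\le L\Id$ and the following holds. For $I\subset\{1,\dots,n\}$ and $g\in L^2(\rho)$, put $u_i=Sg(z_i)$ for $i\in I$ and $u_i=0$ otherwise. Then, for all values of $(z_i)_{i\notin I}$,
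\begin{equation}\label{eq:avg}
\int\big\langle u,(L\Id-\nabla^2F(z))u\big\rangle\prod_{i\in I}\rho(dz_i)\le\kappa\,|I|\Var_\rho(g).
\end{equation}
\end{definition}

\begin{lemma}[\textbf{Averaged Hessian bound}]\label{lm:avg}
Assume (\textbf{C2}). Let $\mu,\nu$ have smooth positive log-concave densities on $\R^d$ and satisfy $\PI(\lambda)$. Let $F$ be the convolution of $M$ with $\N(0,\epsilon^2\Id)$, where $\epsilon>0$, viewed as a function of the pairs $z_i=(x_i,y_i)$. Then $F$ satisfies (\textbf{Avg}) for $\rho=\mu\otimes\nu$, with constants $L$ and $\kappa=2L\lambda+6\Lambda\sqrt\lambda$.
\end{lemma}

\begin{proof}
\textbf{1}. The function $F$ is smooth with bounded Hessian. It inherits the symmetries, the semiconcavity and the Lipschitz bounds of $M$. It also inherits the conclusion of Lemma \ref{lm:exchange}: apply that lemma to $\zeta*\N(0,\epsilon^2\Id)$ and average over the other variables. The same is true with the roles of $x$ and $y$ reversed.

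Write $\mu=e^{-\phi}dx$ and $\Delta_\mu=\Delta_x-\nabla\phi\cdot\nabla_x$, and define $\Delta_\nu$ likewise in $y$. The functions
\[
g=-(\Delta_\mu+\Delta_\nu)f,\qquad f\in C_c^\infty(\R^{2d}),
\]
are dense among the centered functions of $L^2(\rho)$; see \cite{CFM}. Both sides of \eqref{eq:avg} are continuous in $g$, so we may take $g$ of this form. Then $Sg=\nabla f$. Since $\int\Delta_\mu f\,\Delta_\nu f\,d\rho=\int|\nabla_x\nabla_yf|^2d\rho\ge0$,
\begin{equation}\label{eq:split}
\|\Delta_\mu f\|^2+\|\Delta_\nu f\|^2\le\|g\|^2 .
\end{equation}
Split $u=u^x+u^y$ into its $x$- and $y$-components. The quadratic form in \eqref{eq:avg} is nonnegative, so its value at $u$ is at most twice the sum of its values at $u^x$ and $u^y$. We estimate the value at $u^x$.

\textbf{2}. Fix all the $y_i$, and let $E$ denote integration in $(x_i)_{i\in I}$ against $\mu^{\otimes I}$. In Steps 2 and 3, norms are taken in $L^2(\mu)$. Put $f_i=f(\cdot,y_i)$ and $g_i=-\Delta_\mu f_i$. Lemma \ref{lm:stein} and the Bochner identity $\|g_i\|^2=\|\nabla^2f_i\|^2+\int\nabla^2\phi[\nabla f_i,\nabla f_i]d\mu$ give
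\[
\|\nabla f_i\|\le\sqrt\lambda\|g_i\|,\qquad\|\nabla^2f_i\|\le\|g_i\|.
\]
Let $F_1(a)=E[F\mid x_i=a]$, which is $\Lambda$-Lipschitz. Integrating by parts, the $i$-th diagonal term of $E\langle u^x,\nabla^2F\,u^x\rangle$ equals
\begin{align*}
\int\nabla^2F_1[\nabla f_i,\nabla f_i]\,d\mu&=\int g_i\,\nabla F_1\cdot\nabla f_i\,d\mu-\int\nabla^2f_i[\nabla F_1,\nabla f_i]\,d\mu\\
&\ge-2\Lambda\sqrt\lambda\,\|g_i\|^2 .
\end{align*}

\textbf{3}. Suppose $|I|\ge2$. The kernel $F_2(a,b)=E[F\mid x_i=a,x_j=b]$ is the same for all $i\ne j$ in $I$, because $F$ is symmetric in the $x$-variables alone. Let
\[
B(g',g'')=\iint F_2(a,b)g'(a)g''(b)\,\mu(da)\mu(db).
\]
Two integrations by parts show that the $(i,j)$ term of $E\langle u^x,\nabla^2F\,u^x\rangle$ is $B(g_i,g_j)$. One integration by parts gives $B(g_i,g_i)\le\Lambda\|\nabla f_i\|\|g_i\|$. By the exchange property, $B(\sum_ig_i,\sum_ig_i)\ge0$. Therefore
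\[
\sum_{i\ne j}B(g_i,g_j)\ge-\sum_iB(g_i,g_i)\ge-\Lambda\sqrt\lambda\sum_i\|g_i\|^2 .
\]

\textbf{4}. Altogether, $E\langle u^x,(L\Id-\nabla^2F)u^x\rangle\le(L\lambda+3\Lambda\sqrt\lambda)\sum_{i\in I}\|g_i\|^2_{L^2(\mu)}$. Integration in $(y_i)_{i\in I}$ turns the sum into $|I|\,\|\Delta_\mu f\|^2_{L^2(\rho)}$. The same estimate holds for $u^y$, and \eqref{eq:split} concludes the proof.
\end{proof}

\section{Variance bounds for the Stein kernel}

Let $Z_1,\dots,Z_n$ be independent with a common law $\rho$ satisfying $\PI(\lambda)$. Unless stated otherwise, $F$ is a symmetric $C^2$ function with bounded Hessian. We identify $F$ with $F(Z)$ and assume $s^2=\Var F>0$. The Hessian $H=\nabla^2F(Z)$ has blocks $H_{ji}=\nabla_j\nabla_iF$.

\subsection{Martingale decomposition}

Let $\F_i=\sigma(Z_1,\dots,Z_i)$, and set
\[
F_i=E[F\mid\F_i],\quad D_i=F_i-F_{i-1},\quad v_i=E[D_i^2\mid\F_{i-1}],\quad V_t=\sum_{i\le t}v_i .
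\]
Call $U\in L^2(\F_j)$ a \emph{$j$-increment} if $E[U\mid\F_{j-1}]=0$. Applying $S$ in the $j$-th variable, with the earlier ones fixed, gives an $\F_j$-measurable vector $S_jU$ with $\|S_jU\|\le\sqrt\lambda\|U\|$. If $Y$ is $C^1$ in the $j$-th variable and $Y,\nabla_jY\in L^2$, then Fubini's theorem gives
\begin{equation}\label{eq:ibp}
E[UY]=E[S_jU\cdot\nabla_jY].
\end{equation}
Define
\[
w_i=S_iD_i,\qquad\Gamma=\sum_iw_i\cdot\nabla_iF,\qquad W=(F-EF)/s .
\]
Then $\sum_i\|w_i\|^2\le\lambda s^2$. By \eqref{eq:ibp}, $E[Wf(W)]=s^{-2}E[f'(W)\Gamma]$ for every $C^1$ function $f$ with bounded derivative.

For continuous $\chi:\R\to[0,1]$, the bounded solution of Stein's equation $f'(x)-xf(x)=\chi(x)-E\chi(G)$ is $C^1$ and has $|f'|\le2$; see \cite[Chapter 2]{CGS}. Thus
\begin{equation}\label{eq:stein}
E\chi(W)-E\chi(G)=s^{-2}E[f'(W)(s^2-\Gamma)],\qquad \dTV(F)\le2s^{-2}E|\Gamma-s^2| .
\end{equation}
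Since $\nabla_iF=\nabla_iF_i+\sum_{j>i}\nabla_iD_j$, we have
\begin{equation}\label{eq:dec}
\Gamma-s^2=(V_n-EV_n)+\sum_i(\xi_i-v_i)+\sum_jA_j,
\end{equation}
where
\[
\xi_i=w_i\cdot\nabla_iF_i,\qquad A_j=\sum_{i<j}w_i\cdot\nabla_iD_j .
\]
By Lemma \ref{lm:stein}, $E[\xi_i\mid\F_{i-1}]=v_i$. So the middle sum in \eqref{eq:dec} has $L^2$ norm at most
\[
\Xi=\Big(\sum_iE\xi_i^2\Big)^{1/2}.
\]
For $i<j$, the vector $\nabla_iD_j$ is centered in $Z_j$ and bounded by a constant times $1+|Z_j|$. Hence $A_j$ is a $j$-increment.

\begin{lemma}\label{lm:ident}
If $U$ is a $j$-increment, then
\begin{align}
E[UA_j]&=\sum_{i<j}E[S_jU\cdot H_{ji}w_i],\label{eq:idA}\\
E[Uv_i]&=2E[S_jU\cdot H_{ji}w_i]\qquad\text{for }i>j,\label{eq:idV}
\end{align}
and $E[Uv_i]=0$ for $i\le j$.
\end{lemma}

\begin{proof}
Differentiating under the integral gives $\nabla_jA_j=E[\sum_{i<j}H_{ji}w_i\mid\F_j]$. For $i>j$, Lemma \ref{lm:stein} in the $i$-th variable gives
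\[
\nabla_jv_i=2E[D_i\nabla_jF_i\mid\F_{i-1}]=2E[H_{ji}w_i\mid\F_{i-1}].
\]
Now apply \eqref{eq:ibp}. For $i\le j$, the variable $v_i$ is $\F_{j-1}$-measurable.
\end{proof}

We shall use the lemma through the following fact. The variance of any $Y\in L^2$ is the sum over $j$ of $\sup_U(E[UY])^2$, where $U$ runs over the $j$-increments of norm at most one.

\subsection{Functions with Lipschitz gradient}

\begin{theorem}\label{thm:smooth}
Let $F$ be symmetric with $L$-Lipschitz gradient, not necessarily $C^2$. Let $\kappa\ge L\lambda+\sqrt\lambda\,\|\nabla_1F\|$ and $\theta=\kappa\sqrt n/s$. Then $\theta\ge1$ and
\[
\dTV(F)\le C\theta\log(e\theta)/\sqrt n .
\]
If $|\nabla_1F|\le\Lambda$ on the support of $\rho^{\otimes n}$, then also $\dTV(F)\le(30L\lambda+2\Lambda\sqrt\lambda)/s$.
\end{theorem}

\begin{proof}
The Poincar\'e inequality for $\rho^{\otimes n}$ gives $\theta\ge1$. Convolution with a narrow Gaussian preserves the symmetry and the constant $L$, and changes $F$ and $\nabla F$ by uniformly small amounts. By lower semicontinuity we may therefore assume that $F$ is $C^2$ and $L>0$.

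\textbf{1}. Let $p_j=\sum_{i<j}H_{ji}w_i$. We claim that
\begin{equation}\label{eq:tri}
\sum_j\|p_j\|^2\le12L^2\sum_i\|w_i\|^2 .
\end{equation}
Let $I\subset\{1,\dots,t\}$ with $t<n$. Interchanging two variables of index greater than $t$ does not affect $(w_i)_{i\in I}$. So the norm $\|\sum_{i\in I}H_{ji}w_i\|$ is the same for all $j>t$. Since $H$ has operator norm at most $L$,
\begin{equation}\label{eq:block}
\Big\|\sum_{i\in I}H_{ji}w_i\Big\|^2\le\frac{L^2}{n-t}\sum_{i\in I}\|w_i\|^2,\qquad j>t .
\end{equation}
For $l\ge0$ put $I_l=\{i:2^l\le n-i<2^{l+1}\}$ and $b_l^2=\sum_{i\in I_l}\|w_i\|^2$. Apply \eqref{eq:block} to each nonempty set $I_l\cap\{i<j\}$, with $t$ its largest element. This gives
\[
\|p_j\|\le L\sum_l2^{-l/2}b_l\,1_{\{j>n-2^{l+1}\}} .
\]
Squaring and summing over $j$,
\[
\sum_j\|p_j\|^2\le2L^2\sum_{l,l'}2^{-|l-l'|/2}b_lb_{l'}\le12L^2\sum_lb_l^2 ,
\]
which proves \eqref{eq:tri}.

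\textbf{2}. By \eqref{eq:idA}, $\|A_j\|\le\sqrt\lambda\|p_j\|$. Hence $\|\sum_jA_j\|\le\sqrt{12}\,L\lambda s$. Next, $\sum_{i>j}H_{ji}w_i=(Hw)_j-H_{jj}w_j-p_j$, so \eqref{eq:idV} gives $(\Var V_n)^{1/2}\le2(2+\sqrt{12})L\lambda s$. By \eqref{eq:stein} and \eqref{eq:dec},
\begin{equation}\label{eq:almost}
\dTV(F)\le30L\lambda/s+2\Xi/s^2 .
\end{equation}
If $|\nabla_1F|\le\Lambda$ on the support, then $\Xi\le\Lambda\sqrt\lambda\,s$. This proves the last assertion.

\textbf{3}. In general let $r_i=(|\nabla_iF_i|^2+16L^2\lambda)^{1/2}$. This is an $L$-Lipschitz function of $Z$, and $L\le r_i/(4\sqrt\lambda)$. Lemma \ref{lm:stein} (ii) in the $i$-th variable gives $\|\xi_i\|\le\|r_iw_i\|\le4\sqrt\lambda\|r_iD_i\|$.

Let $q\ge4$ be a power of two. Apply \eqref{eq:Lq} first in all variables and then in the $i$-th variable:
\[
\sqrt\lambda\|r_i\|_q\le\sqrt\lambda\|\nabla_1F\|+(4+q)L\lambda\le2q\kappa,\qquad\|D_i\|_4\le4\sqrt\lambda\|r_i\|_4\le32\kappa .
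\]
Now take the index $i$ uniformly at random, and write $r,D$ for the resulting variables. Then $\|D\|=s/\sqrt n=\kappa/\theta$. H\"older's inequality gives $\|rD\|\le\|r\|_q\|D\|^{1-4/q}\|D\|_4^{4/q}$. Therefore
\[
\Xi\le4\sqrt{n\lambda}\,\|rD\|\le8q\kappa s\,(32\theta)^{4/q}.
\]
Choose $q$ between $4\log(e\theta)$ and $8\log(e\theta)$. Then $\Xi\le C\kappa s\log(e\theta)$, and \eqref{eq:almost} completes the proof.
\end{proof}

\subsection{Semiconcave functions}

\begin{theorem}\label{thm:semi}
Let $F$ satisfy (\textbf{Avg}) with constants $L,\kappa$, and suppose $|\nabla_1F|\le\kappa/\sqrt\lambda$. Put $\theta=\kappa\sqrt n/s$. Then
\[
\dTV(F)\le\frac{10\,\theta(1+\log n)}{\sqrt n},\qquad\dK(F)\le\frac{C\theta^3}{\sqrt n}.
\]
\end{theorem}

\begin{proof}
Write $\ell=1+\log n$. The gradient bound gives $\|D_i\|\le\kappa$, hence $\theta\ge1$. It also gives $\Xi\le\kappa s$. For square integrable random vectors $u,u'$ in $(\R^k)^n$ define
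\[
\EE(u,u')=E\langle u,(L\Id-H)u'\rangle,\qquad\EE(u)=\EE(u,u)\ge0 .
\]
If $u,u'$ are carried by disjoint sets of indices, the Cauchy--Schwarz inequality for $\EE$ gives
\begin{equation}\label{eq:CS}
|E\langle u,Hu'\rangle|\le\sqrt{\EE(u)\EE(u')} .
\end{equation}
Let $U$ be a $j$-increment and $I\subset\{j,\dots,n\}$. Let $U^I$ be the vector whose $b$-th component is $(S_jU)(Z_1,\dots,Z_{j-1},Z_b)$ for $b\in I$, and zero otherwise. Applying (\textbf{Avg}) conditionally on the variables outside $I$,
\begin{equation}\label{eq:frozen}
\EE(U^I)\le\kappa|I|\,\|U\|^2 .
\end{equation}

\textbf{1}. Let $i>j$, $I=\{j,\dots,i-1\}$ and $J=\{i,\dots,n\}$. The function $F$ is symmetric, and $w_i$ is symmetric in its first $i-1$ arguments. For $b\in I$ and $a\in J$, interchange $Z_j$ with $Z_b$ and $Z_i$ with $Z_a$. This shows that each of the $|I||J|$ terms of $E\langle U^I,HD_i^J\rangle$ equals $E[S_jU\cdot H_{ji}w_i]$. By \eqref{eq:idV}, \eqref{eq:CS} and \eqref{eq:frozen},
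\[
|E[Uv_i]|\le\frac{2\kappa\|U\|\|D_i\|}{\sqrt{(i-j)(n-i+1)}} .
\]
Consequently $\omega^2=\max_t\Var V_t$ satisfies
\[
\omega^2\le4\kappa^2\sum_j\Big(\sum_{i>j}\frac{\|D_i\|}{\sqrt{(i-j)(n-i+1)}}\Big)^2 .
\]
By Cauchy--Schwarz, the square of the inner sum is at most $\ell\sum_{i>j}\|D_i\|^2/(i-j)$. It is also at most $\pi^2\kappa^2$, since $\sum_{m=1}^{N-1}(m(N-m))^{-1/2}\le\pi$. Thus
\begin{equation}\label{eq:omega}
\omega\le2\kappa\ell s,\qquad\omega\le2\pi\kappa^2\sqrt n .
\end{equation}

\textbf{2}. Let $w^{<j}=(w_1,\dots,w_{j-1},0,\dots,0)$. Use \eqref{eq:frozen} with singletons for the diagonal terms of $\EE(w^{<j})$, and \eqref{eq:idV} with $U=D_i$ for the others:
\[
\EE(w^{<j})\le\kappa s^2-\sum_{i<i'<j}E[D_iv_{i'}]=\kappa s^2-\Cov(F,V_{j-1})\le\kappa s^2+s\omega .
\]
Let $U$ be a $j$-increment and $I=\{j,\dots,n\}$. By symmetry and \eqref{eq:idA}, $|I|\,E[UA_j]=E\langle U^I,Hw^{<j}\rangle$. Taking $U=A_j$ and using \eqref{eq:CS} and \eqref{eq:frozen},
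\begin{equation}\label{eq:Aj}
\|A_j\|^2\le\frac{\kappa(\kappa s^2+s\omega)}{n-j+1}.
\end{equation}
With the first bound in \eqref{eq:omega}, this gives $\|\sum_jA_j\|\le\sqrt3\,\kappa\ell s$. Hence $E|\Gamma-s^2|\le5\kappa\ell s$, and \eqref{eq:stein} proves the total variation bound.

\textbf{3}. For the Kolmogorov distance it suffices to use, in \eqref{eq:stein}, continuous functions $\chi$ that decrease from $1$ to $0$. Such a $\chi$ is a mixture of indicators of half-lines. By \cite[Lemma 2.3]{CGS}, the function $xf(x)$ is then nondecreasing with values in $[-1,1]$. So $f'$ has total variation at most $3$.

Note that $\kappa^2\sqrt n/s^2=\theta^2/\sqrt n$. By the second bound in \eqref{eq:omega}, the first two terms of \eqref{eq:dec} contribute at most $C\theta^2/\sqrt n$ to \eqref{eq:stein}. For $1\le2^l\le n$, let $B_l$ be the sum of the $A_j$ with $2^l\le n-j+1<2^{l+1}$. By \eqref{eq:Aj}, $\|B_l\|\le C\kappa^2\sqrt n$. Put $t=\max(n-2^{l+1},0)$ and $W_t=E[W\mid\F_t]$. Then
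\[
E[B_l\mid\F_t]=0,\qquad\|W-W_t\|\le\epsilon_l:=\theta\sqrt{2^{l+1}/n}.
\]
For $y\in\R$ and $r=\epsilon_l^{2/3}$,
\[
\|1_{\{W>y\}}-1_{\{W_t>y\}}\|^2\le P(|W-y|\le r)+P(|W-W_t|>r)\le2\epsilon_l^{2/3}+2\dK(F).
\]
Integrating in $y$ against $df'$ and using Minkowski's inequality, we obtain
\[
|E[f'(W)B_l]|\le\|f'(W)-f'(W_t)\|\,\|B_l\|\le C\kappa^2\sqrt n\,\big(\epsilon_l^{1/3}+\dK(F)^{1/2}\big).
\]
Summation over $l$ yields
\[
\dK(F)\le\frac{C\theta^2}{\sqrt n}\big(\theta^{1/3}+\ell\,\dK(F)^{1/2}\big),
\]
and hence $\dK(F)\le C\theta^{7/3}/\sqrt n+C\theta^4\ell^2/n$. If $\theta\le n^{1/6}$, this is at most $C\theta^3/\sqrt n$. Otherwise the assertion is trivial.
\end{proof}

\section{Berry--Esseen theorem}

Let $X_1,\dots,X_n\sim\mu$ and $Y_1,\dots,Y_n\sim\nu$ be independent, with empirical measures $\mu_n$ and $\nu_n$. For a symmetric square integrable statistic $F$ of i.i.d.\ variables $Z_i$ and any non-constant $g(Z_1)\in L^2$, projection onto $\sum_ig(Z_i)$ gives the lower bound
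\begin{equation}\label{eq:lower}
\Var F\ge n\,\Cov(F,g(Z_1))^2/\Var g(Z_1).
\end{equation}

\subsection{The non-vertex perturbation case}

\begin{theorem}[\textbf{Convex order}]\label{thm:proj}
Assume (\textbf{C1}). Let $\mu$ satisfy $\PI(\lambda)$ and let $\nu\in P_1(\R^d)$. Put $T_n=T_c(\mu_n,P_{\le\nu})$, suppose that $\sigma_n^2=n\Var(T_n)>0$, and set
\[
\theta_n=\frac{L\lambda+\sqrt{2L\lambda\,ET_n}}{\sigma_n}.
\]
Then $ET_n\le\int h(x-m_\nu)d\mu$, $\theta_n\ge1$, and
\[
\dTV(T_n)\le\frac{C\,\theta_n\log(e\theta_n)}{\sqrt n}.
\]
If moreover $\mu$ is supported in the ball of radius $R$ centered at $m_\nu$, then
\begin{equation}\label{eq:bounded}
\dTV(T_n)\le\frac{L(30\lambda+6R\sqrt\lambda)}{\sigma_n\sqrt n}.
\end{equation}
\end{theorem}

\begin{proof}
Let $F=nT_n$, so that $s=\sigma_n\sqrt n$. By Lemma \ref{lm:convex} and symmetry, $\|\nabla_1F\|^2=\frac1nE|\nabla F|^2\le2L\,ET_n$. In the bounded case $|\nabla_1F|\le3LR$ on the support. Apply Theorem \ref{thm:smooth}. The bound on $ET_n$ follows from \eqref{eq:infconv}.
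\end{proof}

\begin{remark}
Since $\nu$ is arbitrary, the theorem applies to the two-sample statistic of \cite{KKRW} conditionally on an independent vertex sample. It also holds for any order generated by a family of convex functions, such as the increasing convex order. Indeed, Lemma \ref{lm:convex} remains true with an infimum in \eqref{eq:infconv}.
\end{remark}

In the next two corollaries the cost is quadratic. We use the following dual attainment theorem \cite{GJ}; see also \cite{KR}. For $\mu,\nu\in P_2(\R^d)$ there is a lower semicontinuous convex $\varphi:\R^d\to(-\infty,\infty]$ in $L^1(\nu)$ such that
\[
T:=T_2(\mu,P_{\le\nu})=\int\psi\,d\mu-\int\varphi\,d\nu,\qquad\psi(x)=\inf_y\{\varphi(y)+|x-y|^2\}.
\]
As a Moreau envelope, $\psi$ is convex with Lipschitz gradient.

\begin{corollary}\label{cor:alt}
Let $\mu$ satisfy $\PI(\lambda)$, let $\nu\in P_2(\R^d)$, and put $\sigma^2=\Var_\mu(\psi)$. Then
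\[
|\sigma_n-\sigma|\le2\sqrt{\lambda(ET_n-T)}\to0 .
\]
If $\mu$ is absolutely continuous and $\mu\notin P_{\le\nu}$, then $\sigma>0$ and $\dTV(T_n)=O(n^{-1/2})$.
\end{corollary}

\begin{proof}
Let $\mathcal R(x)=F(x)-\sum_i\psi(x_i)+n\int\varphi\,d\nu$, with $F$ as in Lemma \ref{lm:convex}. The function $\varphi$ is an increasing limit of finite convex functions, so $\frac1n\sum_i\varphi(z_i)\le\int\varphi\,d\nu$ for $z\in K_n$. By \eqref{eq:infconv}, $\mathcal R\ge0$. Since $\mathcal R$ is $2$-semiconcave, the argument of \eqref{eq:selfbound} gives $|\nabla\mathcal R|^2\le4\mathcal R$. Therefore
\[
\Var\mathcal R\le4\lambda E\mathcal R=4\lambda n(ET_n-T),
\]
which is the stated estimate. It tends to zero because $\sqrt{T_n}\le\sqrt T+W_2(\mu_n,\mu)$ and $EW_2^2(\mu_n,\mu)\to0$.

Suppose that $\mu$ is absolutely continuous and $\sigma=0$. Then $\psi$ is $\mu$-a.e.\ constant, so $\nabla\psi=0$ $\mu$-a.e., and the constant is $\min\psi$. As $\psi\le\varphi$, we get $T=0$, that is, $\mu\in P_{\le\nu}$. Hence $\theta_n$ stays bounded when $\mu\notin P_{\le\nu}$.
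\end{proof}

\begin{corollary}\label{cor:gauss}
Let $\mu=\N(0,\Id)$ on $\R^d$.

(i) If $d\ge8\log n$ and $\int|y|\,d\nu\le\sqrt d$, then $\dTV(T_n)\le C/\sqrt n$.

(ii) If $\nu=\mu$, then $\dTV(T_n)\le Cn^{2/d-1/2}(1+d^{-1}\log n)$ for all $n$ and $d$.
\end{corollary}

\begin{proof}
In both cases $\lambda=1$ and $ET_n\le2d$, so $\theta_n\le C\sqrt d/\sigma_n$. Let $z$ be the nearest point of $K_n$ to $X$, so that $\nabla F=2(X-z)$. Put $\gamma=E\frac1n\sum_iX_i\cdot z_i$. Gaussian integration by parts gives $\Cov(F,|X_1|^2)=2(d-\gamma)$. By \eqref{eq:lower}, $\sigma_n\ge\sqrt{2/d}\,(d-\gamma)$.

In case (i), test $z\in K_n$ with the convex function $y\mapsto\max_jX_j\cdot y$. This gives
\[
\gamma\le\int E\max_j(X_j\cdot y)\,d\nu(y)\le\sqrt{2d\log n}\le d/2,
\]
so $\theta_n\le C$.

In case (ii), fix $z\in K_n$. By Strassen's theorem there are $Y\sim\nu$ and $\hat Y\sim\mu_z$ with $E[Y\mid\hat Y]=\hat Y$. Since $\hat Y$ takes at most $n$ values, the Gaussian rate-distortion bound \cite[Chapter 10]{CT} gives $E|Y-\hat Y|^2\ge dn^{-2/d}$. Thus $\frac1n|z|^2\le d(1-n^{-2/d})$ and $\gamma\le d(1-\frac12n^{-2/d})$. Hence $\theta_n\le Cn^{2/d}$.
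\end{proof}

\subsection{The double-perturbation case for optimal transport}

\begin{theorem}[\textbf{Optimal matching}]\label{thm:match}
Assume (\textbf{C2}). Let $\mu,\nu$ be log-concave laws on $\R^d$ satisfying $\PI(\lambda)$. Put $T_n=T_c(\mu_n,\nu_n)$, suppose that $\sigma_n^2=n\Var(T_n)>0$, and set $\theta_n=(L\lambda+\Lambda\sqrt\lambda)/\sigma_n$. Then
\[
\dK(T_n)\le\frac{C\theta_n^3}{\sqrt n},\qquad\dTV(T_n)\le\frac{C\theta_n\log n}{\sqrt n}.
\]
The same bounds hold for the quadratic cost, with $\theta_n=(\lambda+R\sqrt\lambda)/\sigma_n$, if $\mu,\nu$ are supported in a common ball of radius $R$.
\end{theorem}

\begin{proof}
Add independent $\N(0,\epsilon^2\Id)$ noise to all sample points. The new laws have smooth positive log-concave densities and satisfy $\PI(\lambda_\epsilon)$, where $\lambda_\epsilon=\lambda+\epsilon^2$. Let $F$ be the smoothed matching cost of Lemma \ref{lm:avg}, evaluated at the perturbed sample. It satisfies (\textbf{Avg}) with $\kappa=2L\lambda_\epsilon+6\Lambda\sqrt{\lambda_\epsilon}$, and $|\nabla_1F|\le\sqrt2\Lambda\le\kappa/\sqrt{\lambda_\epsilon}$. So Theorem \ref{thm:semi} applies.

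Since $M$ is Lipschitz, $F\to nT_n$ in $L^2$ as $\epsilon\to0$. The bounds pass to the limit by lower semicontinuity. The last assertion follows from Remark \ref{rmk:cost}.
\end{proof}

\begin{corollary}\label{cor:match}
Let $T_n=W_2^2(\mu_n,\nu_n)$.

(i) If $\mu\ne\nu$ have compactly supported log-concave densities on $\R^d$, then $\dK(T_n)=O(n^{-1/2})$.

(ii) Let $\mu$ and $\nu$ be uniform on $[-1,1]^d$ and $[-b,b]^d$, with $0<b\le1$. There is a universal $C_0$ such that $\dK(T_n)\le C/\sqrt n$ whenever $d\ge C_0\log n$.
\end{corollary}

\begin{proof}
\textbf{1}. The two-sample theorem of \cite{dBL} applies to laws with moments of order greater than four and densities that are positive in the interior of their convex supports. It states that $\sqrt n(T_n-ET_n)$ converges weakly to a centered normal law. The limiting variance is the sum of the variances of the two Kantorovich potentials. If it vanished, the optimal map would be the identity and $\mu=\nu$. So $\liminf\sigma_n>0$, which gives (i).

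\textbf{2}. In (ii) we may take $\lambda=1$ and $R=\sqrt d$. Let $w:[-1,1]^d\to\R^d$ apply the map $t\mapsto(t-t^3)/3$ to each coordinate. With $\pi$ the optimal permutation, integration by parts gives
\[
\Cov(nT_n,|X_1|^2)=2E[w(X_1)\cdot(X_1-Y_{\pi(1)})]\ge\frac{4d}{45}-2E\max_jw(X_1)\cdot Y_j .
\]
By Hoeffding's lemma the last expectation is at most $\sqrt{2d\log n}$. Since $\Var|X_1|^2=4d/45$, inequality \eqref{eq:lower} gives $\sigma_n\ge\sqrt d/C$ when $d\ge C_0\log n$. Hence $\theta_n\le C$.
\end{proof}

\section{Sharpness of the bounds}\label{sec:sharp}

In the examples, $d=1$ and the cost is quadratic.

\begin{example}[The rate $n^{-1/2}$]
Let $\mu$ be uniform on $[0,1]$ and $\nu=\delta_0$. The statistics of Theorems \ref{thm:proj} and \ref{thm:match} both equal $\frac1n\sum_iX_i^2$, and $\theta_n$ is constant. The variable $X_1^2$ has a density and third cumulant $16/945$. By the Edgeworth expansion \cite[Chapter XVI]{Fel}, $\sqrt n\,\dK(T_n)$ has a positive limit.
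\end{example}

\begin{example}[The dependence on the variance]
Let $\mu$ be uniform on $[t-1,t+1]$ and $\nu=\frac12(\delta_{-2}+\delta_2)$. The cone $P_{\le\nu}$ consists of the centered laws on $[-2,2]$. The projection therefore subtracts the sample mean $\bar X$, and $T_n=\bar X^2$.

Take $t=r/\sqrt{3n}$ with $r$ fixed. Then $3nT_n\to(r+G)^2$ weakly and with all moments. So $\sigma_n\sqrt n\to\frac13\sqrt{4r^2+2}$, while
\[
P(T_n\le ET_n)\to P\big(|r+G|\le\sqrt{r^2+1}\big).
\]
As $r\to\infty$, this limit is $\frac12+(1+o(1))/(2\sqrt{2\pi}\,r)$. Thus \eqref{eq:bounded} is attained up to a constant factor. The normal limit can fail when $\Var(nT_n)$ stays bounded.
\end{example}

\begin{example}[The Poincar\'e constant]
Let $\mu=\frac12(\delta_{-2}+\delta_2)$ and $\nu=\frac12(\delta_{-1}+\delta_1)$, and let $q$ be the larger of the two weights of $\mu_n$. When $q<1$, the projection sends the lighter atom to distance $1$ from the origin and the heavier one to distance $(1-q)/q$. Hence
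\[
T_n=1-q+q\Big(2-\frac{1-q}{q}\Big)^2=1+4\big(q-\tfrac12\big)+O\big((q-\tfrac12)^2\big).
\]
So $\sqrt n(T_n-1)\to2|G|$, and $\dK(T_n)$ stays away from zero.

Now replace $\mu$ by $\mu*\N(0,\epsilon_n^2)$, with $\epsilon_n\to0$ sufficiently fast. These laws have smooth positive densities and uniformly bounded moments of each order. Each of them satisfies the uniqueness condition (Spt-a) of \cite{Ruan}. The quantities $ET_n$ and $\sigma_n$ still have positive finite limits, and $\dK(T_n)$ still stays away from zero. Therefore no bound like \eqref{eq:intro} can hold in terms of moments and $\sigma_n$ alone.
\end{example}

\end{document}
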